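# Intra-option Q-learning Overfits Its Own Model: Tight Non-asymptotic Rates in Average-reward RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case error of the $J$-step intra-option Q-learning algorithm of Saha, Deb, Jonsson and Basu (2026), which steers fresh rollouts by planning in an empirical model. When $J$ Bellman steps halve the span, its known mean-square bound after $k$ iterations is $\tilde O(|\mathcal S|J^4/k)$. The factor $|\mathcal S|$ comes from uniform concentration and looks removable. *We prove that it is not.* First, we construct an MDP with two options on which the iterates memorise the model's samples and use them to mislead the planner. The error starts at a constant and reaches $\tilde\Omega(J)$ after $\tilde\Theta(|\mathcal S|J)$ iterations. Then, we prove a matching upper bound. With the prescribed stepsizes, for $\operatorname{polylog}|\mathcal S|\le J\le|\mathcal S|/4$ and $k\ge\tilde\Omega(J)$, the worst-case mean-square error is
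$$\tilde\Theta\big(J^3/k+J^2\min\{1,|\mathcal S|J/k\}^8\big).$$

## 1 INTRODUCTION

Reinforcement Learning (RL) agents facing long, continuing tasks often act through *options*, which are sub-policies that run until a termination rule stops them (Sutton et al., 1999). Average-reward Q-learning with options was first analysed asymptotically (Wan et al., 2021). Finite-time analysis is harder because one Bellman step need not contract. Saha et al. (2026) obtain rates by composing $J$ steps. Sampling the composed operator requires lookahead, so their algorithm keeps an empirical model. The model chooses the options, and a fresh rollout in the true environment supplies the target.

Their bound charges $|\mathcal S|J^4/k$ for the model's mistakes. They regard this term as conservative and omit it when recommending a value of $J$. There is good reason to suspect the factor $|\mathcal S|$. In discounted MDPs, planning in an empirical model (Agarwal et al., 2020) and Q-learning (Li et al., 2024) each need a number of samples per pair that is only logarithmic in $|\mathcal S|$. Their combination, however, contains a feedback loop: the model shapes the iterate, and the iterate is fed back into the same model.

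**Example 1 (A misleading gamble).** An agent can pay a fee to move to a random state among very many. Suppose that its value estimates are high at the few destinations recorded in its model and low elsewhere. The model then predicts that one payment will reach a good state. In reality the agent reaches an unrecorded state and pays again, many times over.

Such estimates are easy to write down after seeing the data. We show that a fixed MDP can make the algorithm produce them by itself.

**Our Contributions.** We answer the question:

> *How far can the finite-time bound of $J$-step intra-option Q-learning be improved?*

1. We construct an instance on which the error grows from at most $2$ to $\tilde\Omega(J)$ at iteration $\tilde\Theta(|\mathcal S|J)$, for a broad family of stepsizes (Theorem 4.1).
2. We prove an upper bound whose leading term is $J^3/k$. The number of states appears polynomially only in a faster-decaying term (Theorem 4.2).
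3. We show that both terms are attained (Theorem 4.3). The best coefficient in a bound of the form $\tilde O(C/k)$ is therefore $C=|\mathcal S|J^3$: exactly one factor of $J$ can be removed from the known bound.

Table 1 summarises the rates, and Appendix A discusses related work.

**Table 1:** Worst case over $n$ states, with contraction factor $1/2$ and $\alpha_k=8/(k+h)$, in the range of Theorem 4.3. Logarithms are omitted.

| | Mean-square error | Iterations until it stays below $\varepsilon^2\le1$ |
|---|---|---|
| Saha et al., upper bound | $nJ^4/k$ | $nJ^4/\varepsilon^2$ |
| This paper, upper and lower bound | $J^3/k+J^2\min\{1,nJ/k\}^8$ | $J^3/\varepsilon^2+nJ(J/\varepsilon)^{1/4}$ |

## 2 A PRIMER ON $J$-STEP INTRA-OPTION Q-LEARNING

**MDPs with options.** Let $\mathcal S$ and $\mathcal O$ be finite sets of states and options. One step from the pair $x=(s,o)$ yields a reward in $[0,1]$ with mean $r(x)$ and a state $s'\sim p(\cdot|x)$. The option then terminates with the known probability $\beta(s',o)$, in which case any option may be selected. The intra-option Bellman operator is
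$$(HQ)(s,o)=r(s,o)+\sum_{s'}p(s'|s,o)\,U_Q(s',o),$$
$$U_Q(s,o)=(1-\beta(s,o))Q(s,o)+\beta(s,o)\max_{o'}Q(s,o').$$
We write $\mathrm{sp}(Q)=(\max Q-\min Q)/2$.

**Assumption 1 ($J$-step contraction).** For all $Q,Q'$, $\ \mathrm{sp}(H^JQ-H^JQ')\le\frac12\mathrm{sp}(Q-Q')$.

Under Assumption 1, the equation $HQ^*=Q^*+\bar r^*\mathbf 1$ has a solution, unique up to constants. It satisfies $\bar r^*\in[0,1]$ and
$$\mathrm{sp}(Q^*)\le2\,\mathrm{sp}(H^J0)\le J.\tag{1}$$

Saha et al. use unichain and positivity conditions only to obtain a contraction. Our hard instances can be made to satisfy these too (Appendix B.5), with "unichain" referring to selection rules $\mathcal S\to\mathcal O$. Their printed condition also covers the rule that reselects the terminated option, which is never unichain when $|\mathcal O|\ge2$.

**The algorithm** (Saha et al., 2026, Algorithm 2). Start from $Q_0=0$. Iteration $k$ has three steps.

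1. Let $\hat r_k(x)$ and $\hat p_k(\cdot|x)$ be the empirical reward and transition law of the first steps of the $k$ earlier rollouts from $x$. Substituting them into $H$ gives $\hat H_k$. The *planner's values* at lookahead $m$ are $W_{k,m}=\hat H_k^mQ_k$.
2. From each pair $x$, run a fresh rollout $x=X_0,\dots,X_J$ in the true MDP. If the option terminates in state $s$ with $m\ge0$ steps to go, select a maximiser of $W_{k,m}(s,\cdot)$. The target $T_k(x)$ is the sum of the rewards plus $Q_k(X_J)$.
3. Set $Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kT_k$.

At iteration $0$ there are no data, $\hat r_0=0$, and all options tie. We break these ties in favour of the first option. Later ties may be broken by any rule depending on earlier iterations. Unrolling the update gives
$$Q_k=\sum_{j<k}\lambda_{j,k}T_j,\qquad\lambda_{j,k}=\alpha_j\prod_{j<i<k}(1-\alpha_i).\tag{2}$$

Stepsizes are *harmonic* if $\alpha_k=a/(k+h)$ with $2\le a<h\le J$. In that case $\lambda_{j,k}\le C(j+h)^{a-1}/(k+h)^a$. Saha et al. prescribe $a=8$ and allow $h$ of order $\log(|\mathcal S||\mathcal O|)$. Throughout, $c$ and $C$ are positive constants depending at most on $a$.

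**Goal.** Let $\mathcal M(n,J)$ be the class of instances that satisfy Assumption 1 and have $|\mathcal S|,|\mathcal O|\le n$. We determine the worst case of $\Delta_k^2=\mathbb E[\mathrm{sp}(Q_k-Q^*)^2]$ over this class.

## 3 INSTANCE DESIGN: AN MDP THAT READS THE MODEL

The instance first makes the iterates record which transitions the model contains. It then amplifies this record by repeated use of Example 1. Shifting all rewards by a constant changes neither the decisions nor the span error, so we use rewards in $[-\frac12,\frac12]$.

**Parameters.** Fix integers $n,J,K$ and deterministic stepsizes $\alpha_k\in(0,1)$ such that
$$\log^5n\le J\le\frac n4,\qquad J\log^2n\le K\le\frac{nJ}{\log^5n},\qquad\frac1{5K}\le\alpha_k\le\frac1{\log^3n}\ \ (2K\le k<4K).\tag{3}$$
With $A=10^{11}$, set
$$L=\lceil8\log_2n\rceil,\quad q=\frac{AL}J,\quad N=\lceil4q^2JK\rceil,\quad M=LN,\quad w_0=n^{-6},\quad c_\ell=2^{\ell-L-1}.$$
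Partition $\{1,\dots,M\}$ into sets $I_1,\dots,I_L$ of size $N$.

Let $\Pi_k=\prod_{j<k}(1-\alpha_j)$ and $t_k=(1-\Pi_k)/8$. For $1\le i\le M+1$, let $k_i=K+\lfloor(i-1)K/M\rfloor$ and pick $\tau_i\in(t_{k_i-1},t_{k_i})$. Thus $t_k>\tau_i$ exactly when $k\ge k_i$, and $k_{M+1}=2K$.

Finally, let $\eta\in(0,w_0)$ be sufficiently small in terms of everything above, and put $\eta_i=\eta^{M+1-i}$ and $\omega=\eta^{M+1}$.

**Conventions.** There are two options, each playing its own primitive action, and an absorbing *sink* $\dagger$. Unspecified pairs move to the sink, and unspecified rewards are zero. We set $\beta=1$ at the sink and at *decision states*. A *switch of weight $w$* is a state with $\beta=w$. Everywhere else $\beta=0$, so the entering option stays in force.

**Building blocks.**

- **Clocks.** The states $g^+$ and $g^-$ each begin a deterministic path of $J-1$ states, which both options follow. The last move enters the sink with reward $+\frac18$ or $-\frac18$, respectively.
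- **Sensors.** A sensor with target $s$, threshold $|\theta|\le\frac14$ and weight $w$ is a pair $(d,o)$ with reward $-w(\frac12+\theta)$ that moves to a private switch of weight $w$. There, option $o$ moves to the sink. The other option, called a *side pair*, moves to $s$ with reward $\frac12$.
- **Gates.** A gate consists of decision states $d_1,d_2,d_3$ and is entered at $d_1$. At each of them, option 1 is a sensor of weight $\omega$, specified by $(s,\theta)$. Option 2 moves from $d_1$ to $d_2$ and from $d_2$ to $d_3$. The pair $(d_3,2)$ is the *ticket*, a sensor with target $\dagger$, threshold $0$ and weight $w_0$.
- **Cells.** A cell with source $s$ is a pair at a private state. It stays with probability $1-5/J$, moves to the sink with probability $4/J$, and moves to $s$ with probability $1/J$.

A ticket is a fair bet. The planner values it at zero, but a rollout almost always loses $w_0/2$ on it. An arbitrarily small sensor value can therefore trigger a loss of inverse-polynomial size.

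**The amplifier.** For $1\le\ell\le L$ and $0\le i\le M$, we add the following.

- A cell $x_{\ell,i}$, using option 1. Its source is the gate $G_i$ if $\ell=1$, and $z_{\ell-1,i}$ otherwise.
- A decision state $z_{\ell,i}$, called a *leaf*. Option 1 (*keep*) moves to $x_{\ell,i}$. Option 2 (*gamble*) moves to $y_\ell$ with reward $-c_\ell$.
- A *hub* $y_\ell$, which is a pair using option 2 at a private state. It moves to the sink with probability $4/J$, to each $v_i$ with $i\in I_\ell$ with probability $q/N$, and otherwise to $z_{\ell,0}$.
- For $i\in I_\ell$, a *probe* $v_i$, which is a switch of weight $\eta_i$. Option 2 moves to $z_{\ell,i}$. Option 1, also called a side pair, moves to $g^+$ with reward $-\tau_i$.

The *output* $u$ is a pair at a private state. It stays with probability $(\frac12-\frac1L)^{1/J}$, moves to $z_{L,0}$ with probability $1/(2LJ)$, and otherwise moves to the sink.

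**The reader.** For $i\in I_\ell$, add a cell $e_i$, using option 2, whose source is a gate $F_i$. The gates have these sensors.

| Gate | at $d_1$ | at $d_2$ | at $d_3$ |
|---|---|---|---|
| $F_i$ | $(y_\ell,\ \eta_i\sqrt\eta)$ | $(g^-,-\tau_i)$ | $(g^+,\tau_{i+1})$ |
| $G_i$, $i\ge1$ | $(e_i,-\sqrt\eta)$ | $(g^-,-\tau_{M+1})$ | $(g^-,-\tau_{M+1})$ |
| $G_0$ | $(g^-,-\tau_{M+1})$ | $(g^-,-\tau_{M+1})$ | $(g^-,-\tau_{M+1})$ |

## 4 CONVERGENCE ANALYSIS

**Theorem 4.1 (Overfitting).** *Let $n$ be sufficiently large and suppose (3) holds. The instance of Section 3 belongs to $\mathcal M(n,J)$ and has $\mathrm{sp}(Q_0-Q^*)\le2$. With probability at least $0.9$,*
$$\mathrm{sp}(Q_{4K}-Q^*)\ge cJ/\log n.$$

**Theorem 4.2 (Upper bound).** *Suppose Assumption 1 holds and the stepsizes are harmonic. For $k\ge1$ and $\iota=\log(2|\mathcal S||\mathcal O|Jk)$,*
$$\Delta_k^2\le C\iota^{a+2}\left(\frac{J^3}k+J^2\min\Big\{1,\frac{|\mathcal S|J}k\Big\}^a\right).$$

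**Theorem 4.3 (Matching lower bound).** *Let $n$ be sufficiently large in terms of $a$, let $\log^5n\le J\le n/4$, and use harmonic stepsizes. For every $k\ge5J\log^2n$, some instance in $\mathcal M(n,J)$ with two options has*
$$\Delta_k^2\ge c\left(\frac{J^3}k+\frac{J^2}{\log^2n}\min\Big\{1,\frac{nJ}{k\log^5n}\Big\}^a\right).$$

Theorem 4.2 implies $\Delta_k^2=\tilde O(nJ^3/k)$ for every $k$. Conversely, Theorem 4.1 gives $k\Delta_k^2\ge cnJ^3/\log^7n$ at $k=4\lfloor nJ/\log^5n\rfloor$.

**Proof sketch.** The lower bound follows the algorithm through three periods.

1. **Reading, from $K$ to $2K$.** The clock activates the probes one at a time, each with a much larger weight than the last. The planner's value of a hub then reveals whether the newest probe occurs in the model. If it does not, the gate $F_i$ writes a small loss into $e_i$.
2. **Amplifying, from $2K$ to $3K$.** The gates $G_i$ copy these losses to the first level. At an affected leaf, the planner gambles in order to reach an unaffected one. The model gives this a chance of order $\log n/J$ per attempt, whereas the true chance is at most $1/J$. The fees create a loss twice as large at the next level.
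3. **Output, from $3K$ to $4K$.** At the last level the fee is $\frac12$, and the output inherits an error of order $J/\log n$.

For the upper bound, we compare the true and empirical laws of a whole rollout in Hellinger distance. The factor $\sqrt{|\mathcal S|J/k}$ then multiplies only the current error, and the contraction absorbs it once $k\gtrsim|\mathcal S|J$. Appendices B–D contain the full proofs.

**Comparison with fresh samples.** The dependence on $|\mathcal S|$ is caused by the algorithm. Consider value iteration with $B$ fresh samples per pair at each step (Kearns and Singh, 1998). Over $O(J\log(J/\varepsilon))$ steps, each step has error $\tilde O(J/\sqrt B)$ by Hoeffding's inequality. Hence $\tilde O(J^5/\varepsilon^2)$ samples per pair suffice under Assumption 1. For $J=\lceil\log^5n\rceil$ and $\varepsilon=1$, this is polylogarithmic in $n$, while intra-option Q-learning can still fail after $n$ iterations.

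## 5 DISCUSSIONS

The number of states can be moved out of the leading term of the bound, but it cannot be removed. The resulting delay of $\tilde\Theta(|\mathcal S|J)$ iterations arises even when the initial error is bounded by a constant.

These are worst-case results for contraction factor $\frac12$. The hard instance depends on the stepsizes, has large constants, and uses exponentially small termination probabilities. It shows what can be proved under the existing assumptions and does not predict behaviour on benchmarks. It also uses the planner's exact knowledge of $\beta$. We leave open the corresponding lower bounds for inter-option learning and for primitive actions, and the sharp dependence on a contraction factor close to one.

# APPENDIX

**Overview of the Appendix.** Appendix A reviews related work. Appendices B, C and D prove Theorems 4.1, 4.3 and 4.2, respectively.

## A ADDITIONAL RELATED WORK

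**Average-reward Q-learning.** Zhang et al. (2021) studied Q-learning under a $J$-step span contraction. Saha et al. (2026) observed that its rollouts are biased and introduced the planner studied here. For primitive actions, Chen et al. (2026) and Zurek and Chen (2026) give model-free algorithms whose cost per pair depends only logarithmically on $|\mathcal S|$, for fixed conditioning parameters. They do not plan in a stored model, and their results do not cover this algorithm. The closest algorithm-specific lower bound we know is that of Li et al. (2024), which concerns the horizon dependence of one-step Q-learning.

**Overfitting by adaptive reuse.** Recovering a sample and then asking a query tailored to it is the standard attack in adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015). In convex optimisation, a fixed problem can make gradient descent overfit (Amir et al., 2021), including by storing the sample in its iterates (Schliserman et al., 2024; Livni, 2024). We borrow this plan and the familiar device of encoding data at separated scales. Our contribution is to carry it out inside a contracting MDP with nearly the minimum number of states.

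**Techniques for the upper bound.** The total-variance argument follows Azar et al. (2012). Subtracting the averaged noise is a standard step (Wainwright, 2019), as is the Hellinger change of measure.

## B ANALYSIS OF THE HARD INSTANCE

### B.1 Size and contraction

**Lemma B.1.** *The instance belongs to $\mathcal M(n,J)$ and has $\mathrm{sp}(Q^*)\le2$. If $Q^*$ is normalised to vanish at the sink, then $Q^*(u)\ge0$.*

*Proof.* We have $M\le CL^3K/J$. By (3), there are at most $2J+CLM\le n$ states, and
$$K/M\ge c\log^2n.\tag{4}$$

We claim that, from every pair and under every policy, the sink is reached within $J$ steps with probability greater than $\frac12$. This is certain from a clock pair or a side pair leading to a clock. From $u$, the failure probability is at most $\frac12-\frac1L+\frac1{2L}$.

For the remaining pairs, suppress terminations at switches, which changes probabilities by at most $Jw_0$. A path that enters a gate state or a sensor's switch is then absorbed within four steps. So a surviving path spends times $1,\dots,J-4$ in cells, leaves, hubs and probes. Among any three consecutive such times, one is in a cell or a hub, where the sink follows with probability $4/J$. The failure probability is at most $(1-4/J)^{J/4}+Jw_0<\frac12$, proving the claim.

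Let $d=\max_oQ(\dagger,o)-\max_oQ'(\dagger,o)$, which lies between $\min(Q-Q')$ and $\max(Q-Q')$. Using the policy optimal for $H^JQ$ in both problems gives $H^JQ-H^JQ'\le\frac12d+\frac12\max(Q-Q')$. Symmetrically, $H^JQ-H^JQ'\ge\frac12d+\frac12\min(Q-Q')$. This is Assumption 1.

Positive rewards occur only on side pairs and clocks, so $H^J0\le\frac58+Jw_0\le1$. Always selecting option 1 shows that $H^J0\ge-1$. Thus (1) gives $\mathrm{sp}(Q^*)\le2$.

Finally, $\bar r^*=0$ and every ticket has $Q^*$-value zero. The optimality equation then gives nonnegative optimal values to the gates, to the cells $x_{\ell,i}$ and leaves level by level, and to $u$. ∎

### B.2 The tame run

The *tame run* is the algorithm with all terminations at switches suppressed in the rollouts. The planner still uses the true $\beta$. Generate these terminations in the actual run from independent uniform variables, one per step. For $k\le n^3$, all the variables of the first $k$ iterations exceed $w_0$ with probability at least $1-2nJkw_0\ge1-1/n$. This event is independent of the tame run, and on it the two runs coincide. We analyse the tame run until the end of Section B.4.

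Call a pair *core* if it is neither a clock pair nor a side pair. A tame rollout from a core pair stays in the core and collects nonpositive rewards. Hence, for all $k$,
$$T_k\le0\ \text{ and }\ Q_k\le0\ \text{ on the core},\qquad Q_k(\dagger,\cdot)=0.\tag{5}$$

Fix $1\le k\le4K$ and $0\le m<J$. Write $W_m=W_{k,m}$ and $V_m(s)=\max_oW_m(s,o)$. We have $|W_m|\le J(k+1)/2\le n^3$, and the model is exact at every deterministic pair. In this appendix, **$O(\cdot)$ refers to $\eta\to0$**. Its constants may depend on all other parameters but not on the history.

Every rollout from a clock pair has target $\pm\frac18$, so $W_m(g^\pm)=\pm t_k$ for $m\le J-2$. A sensor with parameters $(s,\theta,w)$ has value
$$W_m(\text{sensor})=w\big(\max\{W_{m-2}(s),-\tfrac12\}-\theta\big)\qquad(m\ge2),\tag{6}$$
which has the sign of $W_{m-2}(s)-\theta$. A ticket has value $0$ for $m\ge2$. Its side pair has $Q_k$-value $(1-\Pi_k)/2$, so the ticket has value $-w_0\Pi_k/2$ for $m=1$.

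The other sensors have value $O(\omega)$ at every lookahead, and their $Q_k$-values lie in $[-\omega,0]$. Starting from (5), induction on $m$ now gives
$$V_m=O(\omega)\ \text{ at gate states},\qquad W_m\le O(\eta)\ \text{ on the core}.\tag{7}$$
For the second bound, the only core pairs other than sensors that move to a switch are the hubs, and probes have weight at most $\eta$.

If a cell $x$ has empirical probabilities $\hat s$ of staying and $\hat e$ of moving to its source, then
$$W_m(x)=\hat s^mQ_k(x)+\hat e\sum_{j<m}\hat s^j\,V_{m-1-j}(\text{source}).\tag{8}$$

A rollout *buys* if it executes a ticket. Consider a gate's three sensors at lookaheads $m,m-1,m-2$, respectively. The gate is *open* if all three are negative for every $4\le m<J$. It is *closed* if at least one is positive for every such $m$.

**Lemma B.2 (Gates).** *A rollout entering an open gate with at least four steps to go buys. A rollout entering a closed gate does not buy.*

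*Proof.* With at most two steps to go, the ticket cannot be executed. With three, its value at $d_3$ is $-w_0\Pi_k/2$, which loses to a sensor of value $O(\omega)$. With at least four, the rollout takes the best of four exits, whose values are the three sensor values and zero. ∎

At iteration $0$ the tie rule selects option 1, so no rollout selects a gamble or a ticket.

**Lemma B.3 (Unaffected leaves).** *If no rollout entering $G_i$ has bought before iteration $k$, then $V_m(z_{\ell,i})=O(\omega)$ for all $\ell$ and $m$.*

*Proof.* We show by induction on the iteration that $Q_k\ge-\omega$ on all the pairs $x_{\ell,i}$ and $(z_{\ell,i},1)$. Suppose this holds at iteration $k\ge1$. For $m\ge1$, gambling has value at most $-c_\ell+O(\eta)$ by (7). Induction on $\ell$ using (8) shows that keeping has value $O(\omega)$ and is strictly better. Also $V_0(z_{\ell,i})\in[-\omega,0]$. This gives the conclusion at iteration $k$.

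Rollouts from these pairs therefore pay no gambling fee, which is also true at iteration $0$. If such a rollout does not buy, it either pays one sensor fee and ends at a pair of value zero, or pays nothing and ends at a pair of value at least $-\omega$. Its target is at least $-\omega$, which continues the induction. ∎

### B.3 Reading the model

An index $i\in I_\ell$ is *seen* at iteration $k$ if $\hat p_k(v_i|y_\ell)>0$. It is *tagged* if a rollout from $e_i$ buys before iteration $2K$, and *spared* otherwise. Index $0$ is always tagged.

**Lemma B.4 (Reading).** *Let $1\le k\le4K$.*

*(a) The gate $F_i$ is open if $k_i\le k<k_{i+1}$ and $i$ is unseen. Otherwise it is closed.*

*(b) The gate $G_i$ is closed if $k<2K$ or $i$ is spared. It is open if $k\ge2K$, $i$ is tagged, and either $i=0$ or $\hat p_k(e_i|e_i)>0$.*

*Proof.* By (6), the sensor $(g^-,-\tau_j)$ is positive for $k<k_j$ and negative afterwards. The sensor $(g^+,\tau_j)$ has the opposite sign. So $G_i$ is closed before iteration $2K$, and $F_i$ is closed outside $[k_i,k_{i+1})$.

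Inside this window, Lemma B.3 applies to every index. For $m\ge2$ it gives
$$W_m(y_\ell)=\sum_{j\in I_\ell}\hat p_k(v_j|y_\ell)\,\eta_j\,(t_k-\tau_j)_++O(\omega).$$
Terms with $j>i$ vanish, and terms with $j<i$ are $O(\eta\eta_i)$. The term $j=i$ is zero if $i$ is unseen, and at least $\eta_i(t_k-\tau_i)/(2K)$ otherwise. For small $\eta$, the threshold $\eta_i\sqrt\eta$ separates these cases. This proves (a).

Let $k\ge2K$ and $i\ge1$. If $i$ is spared, no rollout from $e_i$ has bought, so $Q_k(e_i)\ge-\omega$. Then $W_m(e_i)=O(\omega)$ by (8). If $i$ is tagged, (2) and (5) give $Q_k(e_i)\le-\frac{w_0}2\min_{j<k}\lambda_{j,k}$, a negative bound independent of $\eta$. Then $W_m(e_i)\le(4K)^{-J}Q_k(e_i)+O(\omega)$. The threshold $-\sqrt\eta$ separates these cases. The gate $G_0$ has only clock sensors, so (b) follows. ∎

A rollout from a cell enters its source within $J/4$ steps with probability
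$$\tfrac15\big(1-(1-5/J)^{\lfloor J/4\rfloor}\big)\ge\tfrac18,\tag{9}$$
independently of earlier iterations. Consider the following events.

- **(E1)** Every cell has $\hat p_k(x|x)\ge1-10/J$ for all $2K\le k\le4K$.
- **(E2)** At every hub, at least $qK/2$ of the first $K$ samples, and at most $4qK$ of the first $2K$ samples, are probes.
- **(E3)** For every $i\ge1$, some rollout from $e_i$ during iterations $[k_i,k_{i+1})$ enters $F_i$ within $J/4$ steps.

Chernoff bounds, (3), (4) and (9) show that all three hold except with probability $\mathrm{poly}(n)e^{-c\log^2n}$.

By Lemmas B.2 and B.4, every index seen at iteration $K$ is spared. On (E3), every index unseen at iteration $2K$ is tagged. Hence, on (E2) and (E3), for $2K\le k\le4K$,
$$\hat p_k(\text{spared probes}\,|\,y_\ell)\ge\frac q8,\qquad p(\text{spared probes}\,|\,y_\ell)\le\frac{4q^2K}N\le\frac1J.\tag{10}$$

### B.4 Amplification

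Let $D_\ell=32e^{11}c_\ell/q$.

**Lemma B.5 (The misleading gamble).** *Let $2K\le k<4K$. Suppose that (E1) holds at iteration $k$, that (E2) and (E3) hold, and that $Q_k(x_{\ell,i})\le-D_\ell$ for every tagged $i$. A rollout that starts in the core and enters a tagged leaf of level $\ell$ within $J/4$ steps then has target at most $-c_\ell J/7$ with conditional probability at least $\frac16$.*

*Proof.* We have $(1-10/J)^J\ge e^{-11}$. By (7) and (8), keeping at a tagged leaf has value at most $-e^{-11}D_\ell+O(\eta)=-32c_\ell/q+O(\eta)$ at every lookahead $m\ge1$.

Gambling has the same value $\Gamma_m=-c_\ell+W_{m-1}(y_\ell)$ at all leaves of level $\ell$. In the model, a gamble ends at the sink or reaches a leaf after two or three steps; termination at a probe can only increase its value. Spared leaves have value $O(\omega)$ by Lemmas B.2–B.4, and at any other leaf one can gamble again. So (10) gives, for $m\ge4$,
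$$\Gamma_m\ge-c_\ell-O(\omega)+(1-q/8)\min\{0,\Gamma_{m-2},\Gamma_{m-3}\}.$$
Iterating, for $m\ge J/4$,
$$\Gamma_m\ge-\frac{8c_\ell}q-n^3(1-q/8)^{J/13}-O(\omega)\ge-\frac{16c_\ell}q-O(\omega),$$
because $n^3e^{-AL/104}\le2^{-L}\le c_\ell$. The rollout therefore gambles at every tagged leaf of level $\ell$ while at least $J/4$ steps remain.

In the true MDP, each gamble returns to such a leaf within three steps, except with probability at most $4/J+1/J$, by (10). With probability at least $\frac16$, the rollout thus pays $c_\ell$ at least $\lfloor J/6\rfloor\ge J/7$ times. All other contributions to its target are nonpositive. ∎

*Proof of Theorem 4.1.* We use the following form of the Chernoff bound. If adapted indicators $\xi_j$ have conditional means at least $p_0$, and deterministic weights $\lambda_j\in[0,\bar\lambda]$ sum to $\Lambda$, then
$$\mathbb P\Big(\sum_j\lambda_j\xi_j<p_0\Lambda/2\Big)\le\exp\big(-p_0\Lambda/(8\bar\lambda)\big).\tag{11}$$
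Below, $\xi_j$ indicates that a target is sufficiently negative. The hypotheses that guarantee its conditional mean are determined before iteration $j$, and we set $\xi_j=1$ whenever they fail.

Let $K_\ell=2K+\ell\lfloor K/L\rfloor$. We show that, on (E1)–(E3) and outside the exceptional events of (11),
$$Q_k(x_{\ell,i})\le-D_\ell\qquad\text{for all tagged $i$ and }K_\ell\le k\le4K.\tag{12}$$
For such $k$, the weights $\lambda_{j,k}$ with $K_{\ell-1}\le j<k$ are at most $\log^{-3}n$. Their sum is at least $1-e^{-\lfloor K/L\rfloor/(5K)}\ge1/(6L)$. By (5), discarding any term of (2) can only increase the sum.

For $\ell=1$, Lemmas B.2 and B.4 and (9) show that each of these targets is at most $-w_0/2$ with probability at least $\frac18$. Hence
$$Q_k(x_{1,i})\le-\frac{w_0}{192L}\le-n^{-7}\le-D_1.$$
Suppose (12) holds at level $\ell$. By (9) and Lemma B.5, each target of $x_{\ell+1,i}$ from iteration $K_\ell$ onwards is at most $-c_\ell J/7$ with probability at least $\frac1{48}$. Hence
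$$Q_k(x_{\ell+1,i})\le-\frac{c_\ell J}{4032L}\le-\frac{64e^{11}c_\ell J}{AL}=-D_{\ell+1}.$$
This proves (12).

A rollout from $u$ enters $z_{L,0}$ within $J/4$ steps with probability at least $1/(20L)$. Since $c_L=\frac12$, for $3K\le j<4K$ its target is at most $-J/14$ with probability at least $1/(120L)$. The corresponding weights $\lambda_{j,4K}$ sum to at least $\frac16$. One more application of (11) gives
$$Q_{4K}(u)\le-cJ/L.\tag{13}$$

We applied (11) polynomially many times, each with failure probability $e^{-c\log^2n}$. So (13) holds with probability tending to one, both in the tame run and in the actual run. Finally, $Q_{4K}-Q^*$ vanishes at the sink and is at most $Q_{4K}(u)$ at $u$, by Lemma B.1. ∎

### B.5 Enforcing the positivity conditions

Saha et al. require $p(s|s,o)>0$ and $\beta<1$. Replace $p(\cdot|s,o)$ by $(1-\nu)p(\cdot|s,o)+\nu\delta_s$, and $\beta$ by $(1-\nu)\beta$. The absorption bound in Lemma B.1 is strict, so Assumption 1 persists for small $\nu$, and $Q^*$ varies continuously. Under any rule $\mu:\mathcal S\to\mathcal O$, the pair $(\dagger,\mu(\dagger))$ is reached from everywhere, so the chain is unichain.

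Fix a number of iterations. With probability tending to one as $\nu\to0$, no sampled transition or termination is altered. There are finitely many histories, so for small $\nu$ every maximiser of the perturbed planner's values also maximises the original values. The perturbed run is then an original run under some tie rule. Our lower bounds hold for every tie rule after iteration $0$, so they persist. The same argument applies to the instance of Appendix C.2.

## C LOWER BOUNDS FOR HARMONIC STEPSIZES

It suffices to attain each term of Theorem 4.3 separately.

### C.1 The overfitting term

For $k>n^3$ this term is at most $J^3/k$, so assume $k\le n^3$. Use the instance of Section 3 with $K=\lfloor\min\{k/4,\ nJ/\log^5n\}\rfloor$, which satisfies (3).

In the tame run, (5) and (13) give $\mathbb EQ_{4K}(u)\le-cJ/L$. A rollout from $u$ stays there throughout with probability $\frac12-\frac1L$, and otherwise has a nonpositive target. Therefore
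$$\mathbb EQ_k(u)\le-\frac{cJ}L\prod_{j=4K}^{k-1}\Big(1-\alpha_j\big(\tfrac12+\tfrac1L\big)\Big)\le-\frac{cJ}L\Big(\frac Kk\Big)^{a/2},$$
where we used $k^{1/L}\le C$. The actual run coincides with the tame run on an independent event of probability at least $\frac12$. Jensen's inequality gives $\Delta_k^2\ge c(J/L)^2(K/k)^a$. ∎

### C.2 The term $J^3/k$

Keep the conventions of Section 3, and set $\rho=\frac1{10}\sqrt{J/k}$ and $\kappa=\rho J/24$. A pair $x_0$ moves to a decision state with two choices.

- Option 1 moves to a pair $x_1$. This pair has reward $\frac14$, moves to the sink with probability $1/J$, and otherwise stays.
- Option 2 enters a path of $\lceil J/2\rceil$ moves to the sink, with equal rewards summing to $J/4-\kappa$.

The sink is reached within $J$ steps with probability greater than $\frac12$, so Assumption 1 holds. Also $Q^*(x_0)=Q^*(x_1)=J/4$.

Let $E_j=Q_j(x_1)-J/4$. We have $0\le T_j(x_1)\le J/4+Q_j(x_1)\mathbb 1\{\text{the rollout stays}\}$, and staying has probability at most $\frac12$. Minkowski's inequality gives
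$$\|Q_{j+1}(x_1)\|_{L^2}\le(1-\alpha_j/4)\|Q_j(x_1)\|_{L^2}+\alpha_jJ/4.$$
Thus $\|Q_j(x_1)\|_{L^2}\le J$ and $\mathbb E[T_j(x_1)^2]\le2J^2$. The conditional mean of $T_j(x_1)-J/4$ is $(1-1/J)^JE_j$. Hence $\mathbb EE_j\le0$ and
$$\operatorname{Var}E_{j+1}\le(1-\alpha_j/2)^2\operatorname{Var}E_j+2\alpha_j^2J^2.$$
It follows that $\mathbb E(E_j)_+\le CJ/\sqrt{j+h}$.

Let $\hat\theta$ be the empirical exit probability of $x_1$ at iteration $j$. When $\hat\theta>0$, the planner in a rollout from $x_0$ values option 1 at
$$\frac J4+(1-\hat\theta)^{J-2}E_j-\frac14\Big(J-\frac1{\hat\theta}\Big)\Big(1-(1-\hat\theta)^{J-2}\Big).$$
If $\hat\theta\ge(1+\rho)/J$, the subtracted term is at least $2\kappa$. If also $E_j<\kappa$, option 2 is selected.

Let $k/2\le j<k$. The first condition asks a binomial variable with mean $j/J\ge\log^2n$ to exceed its mean by $\rho j/J\le\frac1{10}\sqrt{j/J}$. By the Berry–Esseen theorem, this has probability at least $0.4$. The second condition fails with probability at most $C/\sqrt J$, by Markov's inequality. So option 2 is selected with probability at least $\frac13$.

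For every $j$,
$$\mathbb ET_j(x_0)-J/4\le\mathbb E(E_j)_+-\kappa\,\mathbb P(\text{option 2 is selected}).$$
The weights $\lambda_{j,k}$ with $j\ge k/2$ sum to at least $\frac13$. Substituting in (2),
$$\mathbb EQ_k(x_0)-J/4\le CJ/\sqrt k-\kappa/9\le-c\sqrt{J^3/k}.$$
The error at the sink is zero, so $\Delta_k^2\ge cJ^3/k$. ∎

## D FINITE-TIME UPPER BOUND

### D.1 Concentration

By (1), we can normalise $0\le Q^*\le2J$. Let $\zeta_j=\hat H_jQ^*-HQ^*$, and let $\hat\sigma_j^2(s,o)$ be the variance of $U_{Q^*}(\cdot,o)$ under $\hat p_j(\cdot|s,o)$. Set $k_0=\lceil C_0|\mathcal S|J\iota\rceil$ for a large constant $C_0$.

We use the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). For $j\ge2$ i.i.d. variables in $[0,b]$ with sample variance $v$, each one-sided deviation of the sample mean is at most $\sqrt{2v\log(2/\delta)/j}+7b\log(2/\delta)/(3(j-1))$, with probability at least $1-\delta$.

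Combining this with Hoeffding's inequality for the rewards and Bernstein's inequality for each transition probability, we obtain the following. With probability at least $1-1/k$, for all $k_0\le j\le k$ and all $x,s'$,
$$|\zeta_j(x)|\le C(1+\hat\sigma_j(x))\sqrt{\frac\iota j}+\frac{CJ\iota}j,\qquad\Big|\sqrt{\hat p_j(s'|x)}-\sqrt{p(s'|x)}\Big|\le C\sqrt{\frac\iota j}.\tag{14}$$

### D.2 Bounding the planning bias

**Lemma D.1.** *Suppose (14) holds and $k_0\le j\le k$. For any $Q$, let $\tilde HQ$ be the true expected target, with terminal values $Q$, when options are selected using $\hat H_j^mQ$. Then*
$$\|\tilde HQ-H^JQ\|_\infty\le C\sqrt{J^3\iota/j}+C\sqrt{k_0/j}\ \mathrm{sp}(Q-Q^*).$$

*Proof.* Drop the index $j$. Shift $Q$ so that $E=Q-Q^*$ has $\|E\|_\infty=\mathrm{sp}(Q-Q^*)=:\epsilon$. A policy $\pi$ is a sequence of selection rules, one per step. Write $\mathbb E^\pi$ and $\hat{\mathbb E}^\pi$ for expectations under $p$ and $\hat p$.

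Let $\phi_t=\max_oQ^*(S_t,o)-Q^*(X_t)$ if the option terminates at step $t$, and $\phi_t=0$ otherwise. Telescoping the optimality equation shows that the true and empirical expected targets equal $Q^*(X_0)+J\bar r^*$ plus, respectively,
$$\mathbb E^\pi\Big[E(X_J)-\sum_{t=1}^J\phi_t\Big]\quad\text{and}\quad\hat{\mathbb E}^\pi\Big[E(X_J)-\sum_{t=1}^J\phi_t+\sum_{t<J}\zeta(X_t)\Big].\tag{15}$$

*Step 1: the residual.* Let $Z$ be the maximum of $\hat{\mathbb E}^\pi\sum_{t<J}|\zeta(X_t)|$ over policies and initial pairs. Put $Y_t=2J-Q^*(X_t)-\phi_t\in[0,2J]$. Under $\hat p$, the conditional mean of $Y_{t+1}$ is at least $Y_t-1-|\zeta(X_t)|$, and its conditional variance is at least $\hat\sigma^2(X_t)$. Hence
$$\hat\sigma^2(X_t)\le\hat{\mathbb E}^\pi[Y_{t+1}^2\mid\text{past}]-Y_t^2+4J(1+|\zeta(X_t)|).$$
Summing gives $\hat{\mathbb E}^\pi\sum_{t<J}\hat\sigma^2(X_t)\le8J^2+4JZ$. By (14) and Cauchy–Schwarz,
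$$Z\le C\sqrt{\iota/j}\,\Big(J+\sqrt{8J^3+4J^2Z}\Big)+CJ^2\iota/j.$$
Since $j\ge J\iota$, this yields $Z\le C\sqrt{J^3\iota/j}$.

*Step 2: change of measure.* Let
$$\chi^2=J\max_x\sum_{s'}\Big(\sqrt{\hat p(s'|x)}-\sqrt{p(s'|x)}\Big)^2.$$
By (14), $\chi\le\frac14\sqrt{k_0/j}$ if $C_0$ is large. For any policy, the two laws $P,\hat P$ of a path of at most $J$ steps satisfy $\sum\sqrt{P\hat P}\ge(1-\chi^2/(2J))^J$. Hence $\sum(\sqrt P-\sqrt{\hat P})^2\le\chi^2$. Cauchy–Schwarz gives, for every function $f$ of the path,
$$|\mathbb E^\pi f-\hat{\mathbb E}^\pi f|\le\chi\Big(\sqrt{\mathbb E^\pi f^2}+\sqrt{\hat{\mathbb E}^\pi f^2}\Big).\tag{16}$$

A *position* consists of a time $t$, the state, the entering option, and whether that option has just terminated. Under a fixed policy, it determines $\phi_t$. Let $b$ and $\hat b$ be the largest true and empirical expectations of $\Phi=\sum_{t'\ge t}\phi_{t'}$ over all positions.

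Expanding the square and conditioning on each successive position gives $\mathbb E^\pi\Phi^2\le2b^2$ and $\hat{\mathbb E}^\pi\Phi^2\le2\hat b^2$. By (16), $|b-\hat b|\le\sqrt2\chi(b+\hat b)$. Thus $b$ and $\hat b$ are within a factor of three.

*Step 3: comparison.* Let $\pi^*$ and $\hat\pi$ be the policies greedy for $H^mQ$ and $\hat H^mQ$. Each is optimal in its own model from every position. Compare each with the $Q^*$-greedy policy, for which all $\phi_t$ vanish. The identity (15), started from any position, gives $b\le2\epsilon$ for $\pi^*$ and $\hat b\le2\epsilon+2Z$ for $\hat\pi$.

By Step 2, for either policy the two expressions in (15) differ by at most $Z+C\chi(\epsilon+Z)$. Since $\hat\pi$ is optimal in the empirical model,
$$0\le H^JQ-\tilde HQ\le CZ+C\chi\epsilon.\qquad∎$$

### D.3 Unrolling the recursion

*Proof of Theorem 4.2.* Each update raises $\max Q_j$ by at most $\alpha_jJ$. So all iterates and targets up to iteration $k$ lie in $[0,CJ\iota]$. This proves the theorem for $k\le k_0$.

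Let $k>k_0$. The conditional mean of $T_j$ is $\tilde H_jQ_j$. Define the averaged noise
$$\Xi_j=\sum_{i<j}\lambda_{i,j}(T_i-\tilde H_iQ_i).$$
Since $\sum_i\lambda_{i,j}^2\le C/j$, Azuma's inequality gives $\|\Xi_j\|_\infty\le CJ\iota^{3/2}/\sqrt j$ for all $1\le j\le k$, with probability at least $1-1/k$.

Work on this event and on (14), and let $f_j=\mathrm{sp}(Q_j-\Xi_j-Q^*)$. The update reads
$$Q_{j+1}-\Xi_{j+1}=(1-\alpha_j)(Q_j-\Xi_j)+\alpha_j\tilde H_jQ_j.$$
Lemma D.1 holds simultaneously for all $Q$, so it applies to $Q_j$. Together with Assumption 1, it gives for $j\ge k_0$
$$f_{j+1}\le\Big(1-\frac{\alpha_j}2+C\alpha_j\sqrt{k_0/j}\Big)f_j+C\alpha_j\sqrt{J^3\iota^3/j}.$$
We have $\sum_{j\ge k_0}\alpha_j\sqrt{k_0/j}\le C$ and $h\le k_0$. So the product of the multipliers from $i$ to $k-1$ is at most $C(i/k)^{a/2}$. Using $a\ge2$,
$$f_k\le CJ\iota\,(k_0/k)^{a/2}+C\sqrt{J^3\iota^3/k}.$$
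The same bound holds for $\mathrm{sp}(Q_k-Q^*)\le f_k+\|\Xi_k\|_\infty$. The exceptional events contribute at most $CJ^2\iota^2/k$ to $\Delta_k^2$. Squaring and substituting the value of $k_0$ completes the proof. ∎
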